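# A Direct Proof of Consistency for Mutually Contaminated Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Blanchard and Scott (2014) proved that consistent multiclass classification is possible under unknown label noise, provided the class distributions are jointly irreducible and the mixing matrix is recoverable. We give a shorter proof of their theorem, for the same discrimination rule and under the same assumptions. Their estimator solves a linear program, and one constraint per class is enough to locate the solution. Each of these constraints comes from a set on which one class dominates the others. This replaces the universal consistency theorem and the analysis of residues on which the original proof rests. The only outside result we use is the VC inequality.

## 1 Introduction

This paper concerns classification with $L\ge 2$ classes when the training labels are unreliable. The class distributions $P_1,\dots,P_L$ are defined on a measurable space $(\mathcal X,\mathcal C)$. For each $j$, we observe $n_j$ i.i.d. points from

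$$Q_j=\sum_{i=1}^L\pi_{ji}P_i, \tag{1}$$

where $\Pi=[\pi_{ji}]$ is an unknown row-stochastic matrix. The $L$ samples may depend on one another.

The main theorem of Blanchard and Scott (2014), their Theorem 1, says that a particular rule built from these samples attains the optimal minmax error for the $P_i$ in the limit. We refer to their paper as BS. Our contribution is a simpler proof of that theorem, restated below as Theorem 1. No result of BS is assumed.

### 1.1 Motivation

The difficult part of the theorem is the convergence of the estimated contamination weights. BS establish it in two stages. They first show, for arbitrary distributions, that the estimates approach the solution set of a population problem. This takes a semicontinuity lemma, a finite cover of the simplex, uniform bounds on ratios, and a further argument for the maximizers. They then show that the population problem has a unique solution, by reducing it to a discrete problem and solving that one through a fractional change of variables.

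Both stages can be avoided by comparing the estimate directly with the true weights. The estimate maximizes a sum under linear constraints. The true weights satisfy these constraints, so the sum of the estimate is at least as large. On the other hand, $L-1$ of the constraints force every feasible vector with so large a sum to be near the true weights.

### 1.2 Related Work

The estimator originates in the two-sample method of Blanchard et al. (2010), which Scott et al. (2013) applied to binary label noise. Katz-Samuels et al. (2019) extend the framework of BS to other problems, and refer to BS for the proofs of the population results on label noise. We know of no earlier simplification of the proof in BS.

The ingredients of our argument have precedents. Regions belonging to a single class, called anchors, are standard in matrix factorization and topic modeling (Donoho and Stodden, 2004; Arora et al., 2012). They are used to read off noise proportions by Liu and Tao (2016) and Patrini et al. (2017), and to demix several samples by Bonnet-Guerrini et al. (2026) and de la Fuente and Thaler (2026). Scott (2015) obtains a rate for the two-sample estimator from a condition of this kind.

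Exact anchors need not exist in our setting, so we use approximate ones. Their existence is essentially the ratio characterization of irreducibility of Blanchard et al. (2010), applied to one class against the rest as in Sanderson and Scott (2014). Our Lemma 3 is an elementary error bound of the type studied by Hoffman (1952). It uses the signs in a column of $\Pi^{-1}$, as BS do in proving their Lemma 2. The feasibility of the true weights and the final risk minimization step also follow BS.

### 1.3 Outline

Section 2 illustrates the idea with two classes. Section 3 writes the estimator as a linear program, and Section 4 derives the theorem. Section 5 discusses by-products. The proofs are in the supplemental material, where Sections A and B.1–B.4 make up the whole proof of Theorem 1.

## 2 The Argument in the Binary Case

This section is for orientation only. Let $L=2$ and $\pi_{12}+\pi_{21}<1$. The weight $\nu=\pi_{12}/\pi_{22}$ satisfies $Q_1=(1-\nu)P_1+\nu Q_2$, so $\nu Q_2\le Q_1$. Now suppose $vQ_2\le Q_1$. Evaluate both sides on a set $C$ and divide by $P_2(C)$. If $P_1(C)/P_2(C)$ can be made arbitrarily small, we get $v\pi_{22}\le\pi_{12}$, that is, $v\le\nu$.

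With more classes the weights form a vector, and this comparison fails coordinatewise. For example, take $Q_3=P_3$, $Q_2=\frac12(P_2+P_3)$ and $Q_1=\frac12(P_1+Q_2)$. The true weight of $Q_3$ in $Q_1$ is zero, although $\frac14Q_3\le Q_1$. The remedy is to compare weight vectors after multiplying them by $\Pi$.

## 3 Mixture Proportion Estimation as a Linear Program

Vectors are rows, $\|\cdot\|$ is the $\ell_1$ norm, and $e_1,\dots,e_L$ is the standard basis. We write $\widehat Q_j$ for the empirical distribution of sample $j$, and $\boldsymbol n\to\infty$ for $\min_jn_j\to\infty$. As is customary, suprema and selections are taken to be measurable.

We use the VC inequality in the following form (Devroye et al., 1996; the constant follows from Devroye and Lugosi, 2001, Chapters 2–4).

**P1** Let $\widehat Q$ be the empirical distribution of $n$ i.i.d. points from $Q$, and let $\mathcal D\subset\mathcal C$ have VC dimension at most $V$. For $0<\delta\le1$, with probability at least $1-\delta$,

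$$\sup_{C\in\mathcal D}|\widehat Q(C)-Q(C)|\le\epsilon(V,n,\delta):=3\sqrt{\frac{V\log(n+1)+\log(2/\delta)}{n}}.$$

The estimator is built from classes $\mathcal C_k\subset\mathcal C$, $k\ge1$, with finite VC dimensions $U_k$. They are assumed to satisfy:

**P2** For every distribution $Q$ and every $C^*\in\mathcal C$, $\ \liminf_{k\to\infty}\inf_{C\in\mathcal C_k}Q(C\,\triangle\,C^*)=0$.

Put $\epsilon_j^k=\epsilon\big(U_k,n_j,c/(k^2n_j)\big)$, where $c=(\sum_kk^{-2})^{-1}$. For fixed $k$, this tends to zero as $\boldsymbol n\to\infty$. By **P1** and a union bound, the event

$$E=\big\{\,|\widehat Q_j(C)-Q_j(C)|\le\epsilon_j^k\ \text{ for all } j,\ k \text{ and } C\in\mathcal C_k\,\big\}$$

has probability at least $1-\sum_j1/n_j$.

Fix a class $\ell$ and let $W_\ell=\{v\in[0,\infty)^L:v_\ell=0\}$. The estimator of BS is

$$\widehat\kappa_\ell=\max_{\mu\in W_\ell,\ \|\mu\|=1}\widehat G(\mu),\qquad
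\widehat G(\mu)=\inf_k\inf_{C\in\mathcal C_k}\frac{\widehat Q_\ell(C)+\epsilon_\ell^k}{\big(\sum_j\mu_j(\widehat Q_j(C)-\epsilon_j^k)\big)_+},\tag{2}$$

where a zero denominator gives $+\infty$. The estimated weight vector is $\widehat\nu_\ell=\widehat\kappa_\ell\,\widehat\mu$, for any maximizer $\widehat\mu$. Clearing the denominator leads to the following notion.

**Definition 1.** A vector $v\in W_\ell$ is *feasible* if

$$\sum_jv_j\big(\widehat Q_j(C)-\epsilon_j^k\big)\le\widehat Q_\ell(C)+\epsilon_\ell^k\qquad\text{for all }k\text{ and }C\in\mathcal C_k.\tag{3}$$

**Lemma 1.** *Suppose there is a feasible vector of largest norm. Then the maximum in (2) is finite and attained, and every choice of $\widehat\nu_\ell$ is a feasible vector of largest norm.*

## 4 Label Noise with Several Classes

### 4.1 Assumptions

The two assumptions are those of BS. They give several equivalent forms of each, and Section B.5 checks that our proof applies to all of them.

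**Definition 2.** The distributions $P_1,\dots,P_L$ are *jointly irreducible* if no linear combination $\sum_i\gamma_iP_i$ with a negative coefficient is a probability distribution.

**Definition 3.** The matrix $\Pi$ is *recoverable* if it has an inverse $A=[a_{ij}]$ with $a_{ii}>0$ for all $i$ and $a_{ij}\le0$ for $i\ne j$.

Joint irreducibility supplies, for each column of $\Pi$, a set on which that column can almost be read off.

**Lemma 2.** *Assume joint irreducibility and **P2**. For every $i$ and $\eta\in(0,1)$, there are $k_i$ and $C_i\in\mathcal C_{k_i}$ with $P_i(C_i)>0$ and*

$$|Q_j(C_i)-\pi_{ji}P_i(C_i)|<\eta P_i(C_i)\qquad\text{for all }j.$$

Recoverability turns one-sided bounds into a bound on the norm.

**Lemma 3.** *If $\Pi$ is recoverable, there is a constant $K\ge1$, depending only on $\Pi$, with the following property. If $d\in\mathbb R^L$, $t\ge0$ and $\ell$ satisfy*

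$$d_\ell=0,\qquad\sum_jd_j\ge0,\qquad(d\Pi)_i\le t\ \text{ for all }i\ne\ell,$$

*then $\|d\|\le Kt$.*

### 4.2 Decontamination

Let $\Pi$ be recoverable, and let $a_\ell$ be row $\ell$ of $A$. Define the true weights by

$$\nu_\ell=e_\ell-a_\ell/a_{\ell\ell}\in W_\ell,\qquad\kappa_\ell=\|\nu_\ell\|.$$

Then $(e_\ell-\nu_\ell)\Pi=e_\ell/a_{\ell\ell}$. Summing the coordinates gives $1-\kappa_\ell=1/a_{\ell\ell}>0$. Consequently

$$Q_\ell=(1-\kappa_\ell)P_\ell+\sum_j\nu_{\ell j}Q_j,\qquad\quad\pi_{\ell i}=(\nu_\ell\Pi)_i\ \text{ for }i\ne\ell.\tag{4}$$

**Proposition 1.** *Assume joint irreducibility, recoverability and **P2**, and let $0<\eta\le1/(2K)$. Once $\min_jn_j$ exceeds a nonrandom threshold, the following holds on $E$. For each $\ell$, the estimate $\widehat\nu_\ell$ exists, and every choice of it satisfies*

$$\|\widehat\nu_\ell-\nu_\ell\|\le4K\eta.$$

*In particular, $\widehat\nu_\ell\to\nu_\ell$ in probability as $\boldsymbol n\to\infty$.*

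### 4.3 Consistency of the Discrimination Rule

A classifier is a measurable map $f:\mathcal X\to\{1,\dots,L\}$. Its class errors, its minmax error and the optimal error are

$$R_\ell(f)=P_\ell(f\ne\ell),\qquad R(f)=\max_\ell R_\ell(f),\qquad R^*=\inf_fR(f).$$

Let $(\mathcal F_k)_{k\ge1}$ be families of classifiers. Let $V_k<\infty$ be the maximum over $\ell$ of the VC dimension of $\{\{f\ne\ell\}:f\in\mathcal F_k\}$. The families are assumed to satisfy:

**P3** $\ \inf_{f\in\mathcal F_k}R(f)\to R^*$ as $k\to\infty$.

Following (4), the errors are estimated by

$$\widehat R_\ell(f)=\frac{\widehat Q_\ell(f\ne\ell)-\sum_j\widehat\nu_{\ell j}\widehat Q_j(f\ne\ell)}{1-\widehat\kappa_\ell},\qquad\widehat R(f)=\max_\ell\widehat R_\ell(f).$$

Take positive numbers $\tau_k\to0$ and positive integers $k(\boldsymbol n)$. The rule of BS returns any $\widehat f\in\mathcal F_{k(\boldsymbol n)}$ with

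$$\widehat R(\widehat f)\le\inf_{f\in\mathcal F_{k(\boldsymbol n)}}\widehat R(f)+\tau_{k(\boldsymbol n)}.$$

On samples for which $\widehat R$ is undefined, $\widehat f$ may be arbitrary.

**Theorem 1** (Blanchard and Scott, 2014). *Let $P_1,\dots,P_L$ be jointly irreducible, let $\Pi$ be recoverable, and assume **P2** and **P3**. Suppose that, as $\boldsymbol n\to\infty$,*

$$k(\boldsymbol n)\to\infty\qquad\text{and}\qquad\frac{V_{k(\boldsymbol n)}\log n_j}{n_j}\to0\ \text{ for every }j.\tag{5}$$

*Then $R(\widehat f)\to R^*$ in probability.*

## 5 Discussion

The argument also gives a rate when exact anchors are available. This is a multiclass counterpart of the result of Scott (2015).

**Corollary 1.** *Let $\Pi$ be recoverable. Suppose that for each $i$ there are $k_i$ and $C_i\in\mathcal C_{k_i}$ with $P_i(C_i)>0$ and $P_m(C_i)=0$ for all $m\ne i$. With probability at least $1-\sum_j1/n_j$,*

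$$\max_\ell\|\widehat\nu_\ell-\nu_\ell\|\le8K\max_{i,j}\frac{\epsilon_j^{k_i}}{P_i(C_i)},$$

*provided the right side is at most $2$. The right side is $O(\sqrt{\log n/n})$, where $n=\min_jn_j$.*

Our proof bypasses two results that are of interest in themselves: the identification of $P_\ell$ as a residue, and the universal consistency of (2). These are Propositions 3 and 2 of BS, and both have short proofs in the present language. Let

$$T_\ell=\Big\{v\in W_\ell:\sum_jv_jQ_j\le Q_\ell\Big\}.$$

This set is closed, contains $0$, and lies in the unit ball. Let $\kappa_\ell^*$ be the largest norm in $T_\ell$, and let $B_\ell$ be the set of vectors in $T_\ell$ attaining it.

**Proposition 2** (Blanchard and Scott, 2014).

- *(a) Under joint irreducibility and recoverability, $B_\ell=\{\nu_\ell\}$. Hence, by (4), removing as much as possible of the other $Q_j$ from $Q_\ell$ and normalizing leaves $P_\ell$.*
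- *(b) Under **P2**, for arbitrary distributions $Q_1,\dots,Q_L$, we have $\operatorname{dist}(\widehat\nu_\ell,B_\ell)\to0$ and $\widehat\kappa_\ell\to\kappa_\ell^*$ in probability.*

## References

S. Arora, R. Ge, and A. Moitra. Learning topic models – going beyond SVD. In *FOCS*, 2012.

G. Blanchard, G. Lee, and C. Scott. Semi-supervised novelty detection. *Journal of Machine Learning Research*, 11:2973–3009, 2010.

G. Blanchard and C. Scott. Decontamination of mutually contaminated models. In *AISTATS*, PMLR 33:1–9, 2014.

R. Bonnet-Guerrini, J. Ioannou-Nikolaides, T. Petersen, and V. Piuri. Multiclass classification without labels via posterior simplex geometry. arXiv:2607.24943, 2026.

G. de la Fuente and J. Thaler. Simplex demixing: Disentangling multiple light-flavor jets at colliders. arXiv:2607.24921, 2026.

L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

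L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

D. Donoho and V. Stodden. When does non-negative matrix factorization give a correct decomposition into parts? In *Advances in Neural Information Processing Systems 16*, 2004.

A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49:263–265, 1952.

J. Katz-Samuels, G. Blanchard, and C. Scott. Decontamination of mutual contamination models. *Journal of Machine Learning Research*, 20(41):1–57, 2019.

T. Liu and D. Tao. Classification with noisy labels by importance reweighting. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 38(3):447–461, 2016.

G. Patrini, A. Rozza, A. K. Menon, R. Nock, and L. Qu. Making deep neural networks robust to label noise: A loss correction approach. In *CVPR*, pages 1944–1952, 2017.

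T. Sanderson and C. Scott. Class proportion estimation with application to multiclass anomaly rejection. In *AISTATS*, 2014.

C. Scott. A rate of convergence for mixture proportion estimation, with application to learning from noisy labels. In *AISTATS*, PMLR 38:838–846, 2015.

C. Scott, G. Blanchard, and G. Handy. Classification with asymmetric label noise: Consistency and maximal denoising. In *COLT*, PMLR 30:489–511, 2013.

---

# Supplemental Material

## A Proof for Section 3

**Proof of Lemma 1.** The right side of (3) is positive. Hence, for $t\ge0$ and $\mu\in W_\ell$ of norm one, $t\mu$ is feasible if and only if $t\le\widehat G(\mu)$. Let $m\mu_0$ be a feasible vector of largest norm $m$, with $\|\mu_0\|=1$. Then $\widehat G\le m$ everywhere, with equality at $\mu_0$. So $\widehat\kappa_\ell=m$, and $m\widehat\mu$ is feasible for every maximizer $\widehat\mu$. ∎

## B Proofs for Section 4

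### B.1 Proof of Lemma 2

The signed measure $H=\sum_{m\ne i}P_m-\eta P_i$ has total mass $L-1-\eta>0$. If it were nonnegative, normalizing it would contradict joint irreducibility. So $H(C^*)<0$ for some $C^*\in\mathcal C$.

For any $C$ we have $|H(C)-H(C^*)|\le\sum_mP_m(C\,\triangle\,C^*)$. Thus **P2**, applied to $\frac1L\sum_mP_m$, gives $k_i$ and $C_i\in\mathcal C_{k_i}$ with $H(C_i)<0$. By (1), for every $j$,

$$0\le Q_j(C_i)-\pi_{ji}P_i(C_i)\le\sum_{m\ne i}P_m(C_i)<\eta P_i(C_i).\qquad∎$$

### B.2 Proof of Lemma 3

Put $g=d\Pi$, so that $d=gA$. The equation $0=d_\ell=\sum_ig_ia_{i\ell}$ and the signs of $A$ give

$$g_\ell=\sum_{i\ne\ell}\frac{|a_{i\ell}|}{a_{\ell\ell}}\,g_i.$$

Therefore every coordinate of $g$, including $g_\ell$, is at most $bt$, where $b=\max_m\sum_i|a_{im}|/a_{mm}\ge1$.

The rows of $\Pi$ sum to one, so $\sum_ig_i=\sum_jd_j\ge0$. Hence $\|g\|\le2\sum_i(g_i)_+\le2Lbt$. It follows that $\|d\|=\|gA\|\le Kt$, with $K=2Lb\max_i\|a_i\|$. Finally, $K\ge1$ because the rows of $A$ also sum to one. ∎

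### B.3 Proof of Proposition 1

Take the sets $C_1,\dots,C_L$ of Lemma 2. The inequalities there are strict and $\epsilon_j^{k_i}\to0$, so for all large $\boldsymbol n$,

$$|Q_j(C_i)-\pi_{ji}P_i(C_i)|+2\epsilon_j^{k_i}\le\eta P_i(C_i)\qquad\text{for all }i,j.\tag{S.1}$$

Fix such an $\boldsymbol n$ and a class $\ell$, and suppose $E$ occurs. The vector $\nu_\ell$ is feasible, since by (4), for all $k$ and $C\in\mathcal C_k$,

$$\sum_j\nu_{\ell j}\big(\widehat Q_j(C)-\epsilon_j^k\big)\le\sum_j\nu_{\ell j}Q_j(C)\le Q_\ell(C)\le\widehat Q_\ell(C)+\epsilon_\ell^k.\tag{S.2}$$

Now let $v$ be any feasible vector with $\|v\|\ge\|\nu_\ell\|$, and put $d=v-\nu_\ell$. Then $d_\ell=0$ and $\sum_jd_j\ge0$. By (S.1) and the definition of $E$, both numbers $(\widehat Q_j(C_i)\pm\epsilon_j^{k_i})/P_i(C_i)$ are within $\eta$ of $\pi_{ji}$. Dividing the constraint (3) at $C_i$ by $P_i(C_i)$ therefore gives

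$$\sum_jv_j(\pi_{ji}-\eta)\le\pi_{\ell i}+\eta.\tag{S.3}$$

For $i\ne\ell$ we have $\pi_{\ell i}=(\nu_\ell\Pi)_i$. Since also $\|\nu_\ell\|<1$, we obtain

$$(d\Pi)_i\le\eta(1+\|v\|)\le\eta(2+\|d\|)\qquad\text{for }i\ne\ell.$$

Lemma 3 yields $\|d\|\le K\eta(2+\|d\|)$. As $K\eta\le\frac12$, this gives $\|d\|\le4K\eta$.

The feasible vectors of norm at least $\|\nu_\ell\|$ thus form a nonempty closed set within distance $4K\eta$ of $\nu_\ell$. The norm attains its maximum on this set. By Lemma 1, $\widehat\nu_\ell$ exists and every choice of it lies in the set. Convergence in probability follows, because $\eta$ can be arbitrarily small and $\Pr(E)\to1$. ∎

### B.4 Proof of Theorem 1

We have $\widehat\kappa_\ell=\|\widehat\nu_\ell\|$ and $\kappa_\ell<1$. By Proposition 1, $\widehat R$ is therefore defined with probability tending to one, and

$$\widehat a_\ell:=\frac{e_\ell-\widehat\nu_\ell}{1-\widehat\kappa_\ell}\ \longrightarrow\ \frac{e_\ell-\nu_\ell}{1-\kappa_\ell}=a_\ell\qquad\text{in probability.}$$

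Write $k=k(\boldsymbol n)$. By (5) and **P1** with $\delta=1/n_j$,

$$D:=\max_{j,\ell}\sup_{f\in\mathcal F_k}\big|\widehat Q_j(f\ne\ell)-Q_j(f\ne\ell)\big|\to0\qquad\text{in probability.}$$

Now $R_\ell(f)=\sum_ja_{\ell j}Q_j(f\ne\ell)$ and $\widehat R_\ell(f)=\sum_j\widehat a_{\ell j}\widehat Q_j(f\ne\ell)$. Hence

$$\Delta:=\sup_{f\in\mathcal F_k}|\widehat R(f)-R(f)|\le\max_\ell\big(\|\widehat a_\ell-a_\ell\|+\|a_\ell\|D\big)\to0\qquad\text{in probability.}$$

By the choice of $\widehat f$,

$$R^*\le R(\widehat f)\le\inf_{f\in\mathcal F_k}R(f)+2\Delta+\tau_k.$$

Since $k\to\infty$, **P3** shows that the right side tends to $R^*$ in probability. ∎

### B.5 The Other Forms of the Assumptions

BS also state joint irreducibility by forbidding a mixture of some of the $P_i$ to contain a positive proportion of a mixture of the others. We used the assumption only to exclude $H\ge0$ in B.1. This form excludes it as well, because $H\ge0$ would give the forbidden decomposition

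$$\frac1{L-1}\sum_{m\ne i}P_m=\alpha P_i+(1-\alpha)\frac{H}{H(\mathcal X)},\qquad\alpha=\frac{\eta}{L-1}.$$

They give two further forms of recoverability. One asks that each row $\pi_\ell$ of $\Pi$ be a convex combination $se_\ell+\sum_{j\ne\ell}w_j\pi_j$ with $s>0$. Solving for $e_\ell$, for each $\ell$, exhibits an inverse of $\Pi$ with the signs in Definition 3. The other asks that $e_\ell$ be the residue of $\pi_\ell$ with respect to the remaining rows. This means that such a decomposition holds with $s$ as small as possible, and that no other distribution can take the place of $e_\ell$. Uniqueness forces $s>0$, so the preceding form holds.

## C Proofs for Section 5

Nothing in this section is needed for Theorem 1.

### C.1 Proof of Corollary 1

Here $Q_j(C_i)=\pi_{ji}P_i(C_i)$, so (S.1) holds with $\eta=2\max_{i,j}\epsilon_j^{k_i}/P_i(C_i)$. The proviso says that $\eta\le1/(2K)$. The rest of B.3 applies unchanged and gives the bound $4K\eta$ on $E$. ∎

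### C.2 Proof of Proposition 2

(a) By (4), $\nu_\ell\in T_\ell$. Let $v\in B_\ell$, so that $\|v\|\ge\|\nu_\ell\|$. Evaluating $\sum_jv_jQ_j\le Q_\ell$ on the sets of Lemma 2 gives (S.3) for every $\eta\in(0,1)$, and hence for $\eta=0$. Lemma 3, with $d=v-\nu_\ell$ and $t=0$, shows that $v=\nu_\ell$.

(b) Let $S_{\boldsymbol n}$ be the nonrandom set of $v\in W_\ell$ with $\|v\|\ge\kappa_\ell^*$ and

$$\sum_jv_j\big(Q_j(C)-2\epsilon_j^k\big)\le Q_\ell(C)+2\epsilon_\ell^k\qquad\text{for all }k\text{ and }C\in\mathcal C_k.$$

We apply **P2** to $\frac1L\sum_jQ_j$. Taking $C^*=\mathcal X$ gives $k$ and $C\in\mathcal C_k$ with $Q_j(C)\ge\frac12$ for all $j$. Once $\max_j\epsilon_j^k\le\frac18$, the constraint at this $C$ forces $\|v\|\le5$ on $S_{\boldsymbol n}$.

Let $v$ be a limit of points of $S_{\boldsymbol n}$ along a sequence $\boldsymbol n\to\infty$. Then $\sum_jv_jQ_j(C)\le Q_\ell(C)$ for all $C\in\bigcup_k\mathcal C_k$, and so for all $C\in\mathcal C$ by **P2**. Since $\|v\|\ge\kappa_\ell^*$, we have $v\in B_\ell$. Together with boundedness, this shows that $\sup_{v\in S_{\boldsymbol n}}\operatorname{dist}(v,B_\ell)\to0$.

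On $E$, every vector of $T_\ell$ is feasible, by the computation (S.2). The feasible vectors of norm at least $\kappa_\ell^*$ then form a nonempty closed subset of $S_{\boldsymbol n}$. For large $\boldsymbol n$, Lemma 1 gives $\widehat\nu_\ell\in S_{\boldsymbol n}$ on $E$, and both claims follow. ∎
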